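\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cN{{\mathcal N}}
\def\cV{{\mathcal V}}
\def\s{{\bf s}}
\def\1{{\bf 1}}
\def\la{\langle}
\def\ra{\rangle}
\def\lmax{\lambda_{\max}}
\def\smax{s_{\max}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Worst-case sharp upper tails for Lehner's formulas -- indefinite and asymmetric scenarios}
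\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Lehner's formula gives the right spectral edge $\rho$ of the free limit of $H=A_0\otimes I+\sum_{i=1}^l A_i\otimes W_i$. Stojnic recently recovered it, together with asymmetric analogues, as an asymptotic lower bound. We prove upper bounds that hold in every dimension and whose exponents are optimal in the worst case over the coefficients.

(i) Let $W_i$ be independent $n\times n$ GOE ($\beta=1$) or GUE ($\beta=2$) matrices with $\mE W_i^2=I$. For arbitrary Hermitian $k\times k$ coefficients, $\sigma^2=\|\sum_{i\geq1}A_i^2\|$, and a universal constant $C$,
\[
\mP\left(\lmax(H)>\rho+\sigma x n^{-2/3}\right)\leq Ck\,(1+x^{3/2})\,e^{-\frac{2\beta}{3}x^{3/2}},\qquad x\geq0 .
\]
This follows from a bound whose exponent is exactly the large deviation rate of a single GOE or GUE matrix. That bound also determines the limiting worst-case ratio between the expected and the free norm of a centered sum when $k=e^{\gamma n}$ and $l$ is unrestricted. (ii) For centered sums with real rectangular Gaussian blocks, we prove the analogous bound on the largest singular value. Its exponent is the exact Wishart rate, which splits into two GOE rates. (iii) For polynomials of fixed degree in a fixed number of GOE or GUE matrices, with $k\times k$ coefficients, the norm exceeds $1+\eps$ times the free norm with probability at most $Ckn\,e^{-cn\eps^{3/2}}$ for $0<\eps\leq1$. The previous exponent in this generality was $n\eps^2$.

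\vspace*{0.25in} \noindent {\bf Index Terms: Strong asymptotic freeness; Lehner's formula; Tracy--Widom scale; Large deviations}.

\section{Introduction}
\label{sec:intro}

By the theorems of Haagerup and Thorbj{\o}rnsen \cite{HT05} and Schultz \cite{Schultz05}, the spectral edges of a Kronecker--Gaussian matrix converge to those of a free operator. Lehner \cite{Lehner99} expressed the limiting edges through a finite dimensional optimization. To use his formula at a finite size, one needs to know how far the random spectrum can extend beyond it, and how this depends on the number and the dimension of the coefficients.

Several recent papers approach Lehner's formula through Gaussian comparison inequalities \cite{CY26,Stojnic26a,Stojnic26b}. For positive semidefinite coefficients, comparisons give both directions. For indefinite and asymmetric coefficients, Stojnic \cite{Stojnic26b} obtained lower bounds, while the comparison behind the upper bound is known to fail \cite{CY26}. The upper bound is the direction that excludes outliers.

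This paper proves the upper bound in a sharp quantitative form. Informally, \emph{a Kronecker--Gaussian matrix with $k\times k$ coefficients is no more likely to overshoot Lehner's edge than a direct sum of $k$ independent Gaussian matrices}, up to polynomial factors. The proof is elementary. It rests on the observation that, as multiplication operators on polynomials of degree $d$ in their own entries, $n\times n$ Gaussian matrices are within $O(d/n)$ of a free semicircular family.

\section{Preliminaries and contextualization}
\label{sec:prelim}

\subsection{Mathematical setup}
\label{sec:setup}

The positive integers $m,n,k,k_1,k_2,l$ are arbitrary, and none of them is regarded as fixed unless we say so. The letter $C$ denotes a universal constant that may change from line to line. We write $\Tr$ for the trace, $\tr$ for the trace normalized by $\tr I=1$, and $\lmax$, $\smax$ for the largest eigenvalue and singular value.

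Let $G_1,\dots,G_l\in\mR^{m\times n}$ have independent standard normal entries. When $m=n$, set
\begin{equation}\label{eq:W}
W_i=\frac{G_i+G_i^T}{\sqrt{2(n+1)}}\quad(\beta=1),\qquad\qquad
W_i=\frac{\zeta G_i+\bar\zeta G_i^T}{\sqrt{2n}},\quad \zeta=e^{\mathrm i\pi/4}\quad(\beta=2).
\end{equation}
These are independent GOE and GUE matrices, scaled so that $\mE W_i^2=I$. The GOE scaling of \cite{Stojnic26b} differs by a factor $\sqrt{1+1/n}$, which can be absorbed in the coefficients. We put
\[
n_1=\frac{n+1}{2},\qquad n_2=n .
\]
For Hermitian $A_0,\dots,A_l\in\mC^{k\times k}$ and a free semicircular family $\s_1,\dots,\s_l$, let
\begin{equation}\label{eq:H}
H=A_0\otimes I+\sum_{i=1}^lA_i\otimes W_i,\qquad H_{free}=A_0\otimes 1+\sum_{i=1}^lA_i\otimes\s_i,\qquad \sigma=\Big\|\sum_{i=1}^lA_i^2\Big\|^{1/2}.
\end{equation}
For $t\geq1$ define
\begin{equation}\label{eq:rho}
\rho(t)=\inf_{Z\succ0}\lmax\Big(A_0+Z+t^2\sum_{i=1}^lA_iZ^{-1}A_i\Big),\qquad \rho=\rho(1).
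\end{equation}
Lehner's formula (\cite{Lehner99}; see \cite[Theorem 1.1]{CY26} for this form) says that $\rho(t)$ is the top of the spectrum of $A_0\otimes1+t\sum_iA_i\otimes\s_i$. Finally, let
\begin{equation}\label{eq:J}
J(t)=4\int_1^t\sqrt{u^2-1}\,du=2t\sqrt{t^2-1}-2\arccosh t .
\end{equation}
This is the large deviation rate of one Gaussian matrix. Namely, by \cite{BDG01} and \cite[Theorem 2.6.6]{AGZ10},
\begin{equation}\label{eq:ldp}
\lim_{n\to\infty}\frac1n\log\mP\left(\lmax(W_1)>2t\right)=-\frac\beta2J(t),\qquad t>1 .
\end{equation}

\subsection{Relevant prior work}
\label{sec:prior}

\noindent\underline{\emph{Gaussian comparisons:}} For GUE blocks, $n\geq k$, and $A_1,\dots,A_l\succeq0$, Collins and Yamagishi \cite{CY26} proved $\mE\lmax(H)\leq\rho+6\sigma\sqrt{lk/n}$. Stojnic treated the asymptotic equality for definite coefficients in \cite{Stojnic26a}, and the lower bound for indefinite and asymmetric coefficients in \cite{Stojnic26b}. The latter paper compares a rectangular Gaussian matrix with two independent symmetric ones, which leads to what it calls interlaced decoupling. Its formulas are the starting point of our Section \ref{sec:asym}. Related formulas for free operators are in \cite{PvH25}.

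\vspace{.1in}
\noindent\underline{\emph{Coefficients of growing dimension:}} Dimension-free moment bounds for Kronecker--Gaussian sums go back to \cite{HT99}; see also \cite{Pisier14}. They are expressed through row and column norms of the coefficients, and in general miss the free edge by a constant factor. Bounds at the free edge were obtained for increasing ranges of $k$ in \cite{Pisier14,CGP22,BBvH23,Parraud24}. Intrinsic freeness \cite{BBvH23,BCSvH24} gives an error of order $\sigma(k/n)^{1/4}\log^{3/4}(kn)$. The closest result is due to Chen, Garza-Vargas, and van Handel \cite{CGVvH24}. For polynomials of fixed degree in a fixed number of matrices, they bound the probability of a relative excess $\eps$ by $\frac{n}{c\eps}e^{-cn\eps^2}$, provided $k\leq e^{cn\eps^2}$. This covers $k=e^{o(n)}$, with an error of order $\sqrt{\log(kn)/n}$.

\vspace{.1in}
\noindent\underline{\emph{Tracy--Widom scale and large deviations:}} For a single matrix, the tail is $e^{-cn\eps^{3/2}}$ \cite{LR10}. Bounds of this type are known for centered matrices with independent entries, around the edge of an extremal homogeneous model \cite{BvH24}. The rate $n^{-2/3+o(1)}$ for fixed quadratic polynomials is proved in \cite{FKN24}. Large deviations of $\lmax(H)$ for fixed coefficients and $n\to\infty$ are studied in \cite{GHR25}.

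\vspace{.1in}
\noindent\underline{\emph{Origins of the method:}} Splitting an operator into creation and annihilation parts and completing a square with a matrix $Z$ is the idea behind Lehner's bound on the free Fock space. We apply it on the Wiener chaos. Conjugation by exponential weights is the method of Combes--Thomas and Davies \cite{CT73,Davies87}, and varying an exponent along a semigroup is familiar from \cite{Gross75}. Section \ref{sec:poly} uses Chebyshev polynomials as in \cite{Carne85}. It also compares deformed creation operators with free ones, as is done for the $q$-commutation relations in \cite{DN93}.

\subsection{Our contributions}
\label{sec:contrib}

\begin{itemize}
\item Symmetric indefinite scenario: For GOE or GUE blocks and all Hermitian coefficients, the expected number of eigenvalues above $\rho(t)$ is at most $Ck(1+n_\beta J(t))e^{-n_\beta J(t)}$ (Theorem \ref{thm:main}). Hence $\mE(\lmax(H)-\rho)_+\leq C\sigma(\log(ek)/n)^{2/3}$. This order is attained when $n$ is large and $\log(ek)\leq n$ (Corollary \ref{cor:tw}).
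\item Exponentially large coefficients: If $\frac1n\log k\to\gamma>0$, the supremum of $\mE\|H\|/\|H_{free}\|$ over all $l$ and all centered sums converges to $J^{-1}(2\gamma/\beta)$ (Corollary \ref{cor:exp}).
\item Asymmetric scenarios: For real Gaussian blocks we prove upper tail bounds for the formulas of \cite{Stojnic26b}, in the square non-centered case (Theorem \ref{thm:noncent}) and in the rectangular centered case (Theorem \ref{thm:rect}). In the second case the exponent is optimal in the worst case, at every fixed aspect ratio.
\item Polynomial scenario: For polynomials in GOE or GUE matrices, we replace the exponent $n\eps^2$ of \cite{CGVvH24} by the optimal $n\eps^{3/2}$. The constant depends only on the degree and the number of matrices. We also treat gaps of the free spectrum (Theorem \ref{thm:poly}).
\end{itemize}
Optimality always refers to the worst case over the coefficients. A particular family may have a lighter tail.

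\section{Symmetric indefinite scenario}
\label{sec:sym}

\begin{theorem}\label{thm:main}
Let $\beta\in\{1,2\}$ and let $H$ be as in (\ref{eq:H}), with arbitrary $n,k,l$ and arbitrary Hermitian coefficients. For $t\geq1$, let $\cN(t)$ be the number of eigenvalues of $H$ that are larger than $\rho(t)$. Then
\begin{equation}\label{eq:main}
\mP\left(\lmax(H)>\rho(t)\right)\leq\mE\,\cN(t)\leq k\,\min\big\{n,\;C(1+n_\beta J(t))\big\}\,e^{-n_\beta J(t)} .
\end{equation}
\end{theorem}

In particular, on average at most $Ck$ of the $kn$ eigenvalues lie beyond Lehner's edge. The proof occupies Sections \ref{sec:creation} and \ref{sec:upper}.

\subsection{Transforming Kronecker--Gaussians into creation operators}
\label{sec:creation}

Let $g=(g_a)$ be the vector of all entries of the $G_i$, so that $a=(i,x,y)$ and $g_{ixy}=(G_i)_{xy}$. We consider square integrable functions of $g$ with values in a finite dimensional Hilbert space. On polynomials, the adjoint of $\partial_a=\partial/\partial g_a$ is $\partial_a^*=g_a-\partial_a$. The relation $\partial_a\partial_b^*-\partial_b^*\partial_a=\delta_{ab}$ gives
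\begin{equation}\label{eq:ccr}
\la\partial_a^*F,\partial_b^*F'\ra=\delta_{ab}\la F,F'\ra+\la\partial_bF,\partial_aF'\ra .
\end{equation}
The number operator $N=\sum_a\partial_a^*\partial_a$ equals $d$ on the span of the Hermite polynomials of total degree $d$. We call this span \emph{level $d$}. We write $F_d$ for the component of $F$ at level $d$, and $P_r$ for the orthogonal projection onto polynomials of degree at most $r$. If $F$ is at level $d$, then $\sum_a\|\partial_aF\|^2=d\|F\|^2$.

A Gaussian matrix $Y=\sum_ag_aY_a$ acts on such functions by multiplication. It splits as
\[
Y=Y^++Y^-,\qquad Y^+=\sum_aY_a\partial_a^*,\qquad Y^-=\sum_aY_a\partial_a .
\]
The operator $Y^+$ raises the level by one and $Y^-$ lowers it by one. If $Y$ is Hermitian, then $Y^-=(Y^+)^*$.

\begin{lemma}\label{lem:row}
Let $\cV$ be a finite dimensional Hilbert space. Let $f_1,\dots,f_l$ and $h_1,\dots,h_l$ be at level $d$, with values in $\mC^n\otimes\cV$ and $\mC^m\otimes\cV$, respectively. Put $\|f\|^2=\sum_i\|f_i\|^2$, $\|h\|^2=\sum_i\|h_i\|^2$, and
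\[
\Phi=\sum_iG_i^+f_i,\qquad\Psi=\sum_i(G_i^T)^+h_i .
\]
Then
\begin{equation}\label{eq:rowa}
\big|\|\Phi\|^2-m\|f\|^2\big|\leq d\|f\|^2,\qquad\big|\|\Psi\|^2-n\|h\|^2\big|\leq d\|h\|^2 .
\end{equation}
If $m=n$, then also
\begin{equation}\label{eq:rowb}
\big|\|\Phi+\Psi\|^2-n(\|f\|^2+\|h\|^2)\big|\leq(2d+1)(\|f\|^2+\|h\|^2)
\end{equation}
and
\begin{equation}\label{eq:rowc}
\Big(1-\frac{d+1}{n_\beta}\Big)\|f\|^2\leq\Big\|\sum_iW_i^+f_i\Big\|^2\leq\Big(1+\frac d{n_\beta}\Big)\|f\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $f_{iy}$ be the $\cV$-valued coordinates of $f_i$. The $x$-th coordinate of $\Phi$ is $\sum_{i,y}\partial^*_{ixy}f_{iy}$. By (\ref{eq:ccr}),
\[
\|\Phi\|^2=m\|f\|^2+\sum_{x,i,y,j,z}\la\partial_{jxz}f_{iy},\partial_{ixy}f_{jz}\ra .
\]
By Cauchy--Schwarz, the modulus of the last sum is at most $\sum_{x,i,y,j,z}\|\partial_{jxz}f_{iy}\|^2=d\|f\|^2$. The same argument applies to $\Psi$, and (\ref{eq:rowa}) follows. For $m=n$, (\ref{eq:ccr}) also gives
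\[
\la\Phi,\Psi\ra=\sum_{i,x}\la f_{ix},h_{ix}\ra+\sum_{x,i,y,j,z}\la\partial_{jzx}f_{iy},\partial_{ixy}h_{jz}\ra .
\]
Hence $|\la\Phi,\Psi\ra|\leq(1+d)\|f\|\|h\|$, which with (\ref{eq:rowa}) proves (\ref{eq:rowb}). Taking $h=f$ gives (\ref{eq:rowc}) for $\beta=1$.

For $\beta=2$, the entries of $\sqrt n\,W_i^+$ are $D^*_{ixy}=(\zeta\partial^*_{ixy}+\bar\zeta\partial^*_{iyx})/\sqrt2$. This change of basis is unitary because $\zeta^2+\bar\zeta^2=0$. The operators $D_a$ therefore satisfy (\ref{eq:ccr}) and $\sum_aD_a^*D_a=N$. The proof of (\ref{eq:rowa}) then gives $\big|n\|\sum_iW_i^+f_i\|^2-n\|f\|^2\big|\leq d\|f\|^2$.
\end{proof}

The estimates do not depend on $l$ or $\cV$, so the coefficients can be absorbed in the $f_i$. This is why their signs and their dimension play no role. We record the resulting property in a form that also covers asymmetric matrices. From now until the end of Section \ref{sec:asym}, functions take values in square matrices, $\la F,F'\ra=\mE\tr(F^*F')$, and matrices act by left multiplication.

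\begin{definition}\label{def:reg}
Let $\cB\subseteq\mC^{p\times p}$ be a $*$-algebra containing $I$. Let $\eta:\cB\to\cB$ be a positive linear map with $\tr(B\eta(B'))=\tr(\eta(B)B')$, and let $0<\kappa\leq1$. A Hermitian $p\times p$ matrix $X=\sum_ag_aX_a$ is \emph{$\kappa$-regular} for $\eta$ if, for all $d\geq0$, all $F$ at level $d$, and all $B\in\cB$ with $B\succeq0$,
\begin{equation}\label{eq:reg}
(1-\kappa(d+1))\la F,\eta(B)F\ra\leq\la X^+F,BX^+F\ra\leq(1+\kappa d)\la F,\eta(B)F\ra .
\end{equation}
\end{definition}

Take $\cB=\mC^{k\times k}\otimes I$ and apply (\ref{eq:rowc}) to $f_i=B^{1/2}A_iF$. This shows that
\begin{equation}\label{eq:symreg}
\sum_{i=1}^lA_i\otimes W_i\quad\mbox{is $\frac1{n_\beta}$-regular for}\quad\eta(B)=\sum_{i=1}^lA_iBA_i .
\end{equation}
Regularity is preserved by congruence. If $X$ is $\kappa$-regular for $\eta$ and $R\in\cB$ is positive definite, then $RXR$ is $\kappa$-regular for
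\begin{equation}\label{eq:cong}
\eta_R(B)=R\,\eta(RBR)\,R .
\end{equation}

\subsection{Upper-bounding $\lmax(H)$}
\label{sec:upper}

By (\ref{eq:symreg}) and $n\leq2n_\beta$, Theorem \ref{thm:main} is the case $p=kn$, $\kappa=1/n_\beta$ of the following result. Here $\1(\cdot)$ denotes a spectral projection.

\begin{theorem}\label{thm:abs}
Let $X$ be $\kappa$-regular for $\eta$, let $B_0\in\cB$ be Hermitian, and let $t\geq1$. Put
\[
\rho(t)=\inf_{Z\in\cB,\,Z\succ0}\lmax\left(B_0+Z+t^2\eta(Z^{-1})\right).
\]
Then
\begin{equation}\label{eq:abs}
\mE\tr\1(B_0+X>\rho(t))\leq\min\{1,\;C(\kappa+J(t))\}\,e^{-J(t)/\kappa}.
\end{equation}
\end{theorem}

We prove it in three steps.

\subsubsection{Removing the deterministic part}

Fix $\lambda>\rho(t)$ and $Z_0\succ0$ with $Z_0+t^2\eta(Z_0^{-1})\prec\lambda I-B_0$. Set $R=\sqrt{2t}\,(\lambda I-B_0)^{-1/2}$ and $Z_1=RZ_0R/t$. Then
\[
R(B_0+X-\lambda I)R=RXR-2tI,\qquad Z_1+\eta_R(Z_1^{-1})=\frac1tR\left(Z_0+t^2\eta(Z_0^{-1})\right)R\prec2I .
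\]
By Sylvester's law of inertia, $B_0+X$ has as many eigenvalues above $\lambda$ as $RXR$ has above $2t$. We can let $\lambda\downarrow\rho(t)$ at the end. After renaming $RXR$ and $\eta_R$, it therefore suffices to bound $\mE\tr\1(X\geq2t)$ by the right side of (\ref{eq:abs}) under the assumption
\begin{equation}\label{eq:norm}
Z_1+\eta(Z_1^{-1})\prec2I\quad\mbox{for some } Z_1\in\cB,\ Z_1\succ0 .
\end{equation}
We assume (\ref{eq:norm}) for the rest of Section \ref{sec:upper}.

\subsubsection{Determining the exponent}

For a polynomial $F$, put $w_d(F)=\re\la X^+F_d,F_{d+1}\ra$, so that $\la F,XF\ra=2\sum_dw_d(F)$. By (\ref{eq:reg}),
\[
2|w_d(F)|\leq2\|Z_1^{-1/2}X^+F_d\|\,\|Z_1^{1/2}F_{d+1}\|\leq\sqrt{1+\kappa d}\,\left(\la F_d,\eta(Z_1^{-1})F_d\ra+\la F_{d+1},Z_1F_{d+1}\ra\right).
\]
We sum over $d$, using (\ref{eq:norm}) and the fact that $\sqrt{1+\kappa d}$ is increasing. This gives
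\begin{equation}\label{eq:form}
|\la F,XF\ra|\leq2\sum_d|w_d(F)|\leq2\la F,\sqrt{1+\kappa N}\,F\ra .
\end{equation}
This is Lehner's bound with an explicit correction at each level. The next lemma turns it into a tail estimate.

\begin{lemma}\label{lem:flow}
Let $t=\cosh\theta$ with $\theta\geq0$, and let $\tau_*=\kappa^{-1}\sinh\theta$. For every polynomial $F$ of degree at most $r$ and every Borel function $f$,
\begin{equation}\label{eq:flow}
\|f(X)F\|\leq\sup_{x\in\mR}\left(|f(x)|e^{-\tau_*(x-2t)}\right)\,e^{\theta r-J(t)/(2\kappa)}\,\|F\| .
\end{equation}
\end{lemma}

\begin{proof}
For $j\geq r$, let $X_{(j)}=P_jXP_j$, which acts on a finite dimensional space. Define $\vartheta(\tau)$ on $[0,\tau_*]$ by $t\tanh\vartheta=\kappa(\tau_*-\tau)$. Then
\[
\vartheta(0)=\theta,\qquad\vartheta(\tau_*)=0,\qquad\vartheta'=-\frac\kappa t\cosh^2\vartheta .
\]
Let $U(\tau)=e^{\vartheta(\tau)N}e^{\tau X_{(j)}}F$. Since $e^{\vartheta N}X^\pm e^{-\vartheta N}=e^{\pm\vartheta}X^\pm$, we have
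\[
\frac12\frac d{d\tau}\|U\|^2=\vartheta'\la U,NU\ra+\cosh\vartheta\,\la U,XU\ra .
\]
Apply (\ref{eq:form}) and the inequality $2\cosh\vartheta\sqrt{1+\kappa d}\leq t+t^{-1}(1+\kappa d)\cosh^2\vartheta$. The terms containing $N$ cancel, and we are left with
\[
\frac12\frac d{d\tau}\|U\|^2\leq\Big(t+\frac{\cosh^2\vartheta}t\Big)\|U\|^2=\Big(t-\frac{\vartheta'}\kappa\Big)\|U\|^2 .
\]
By (\ref{eq:J}), $t\tau_*+\theta/\kappa=2t\tau_*-J(t)/(2\kappa)$. Integration therefore yields
\begin{equation}\label{eq:flow2}
\|e^{\tau_*X_{(j)}}F\|\leq e^{2t\tau_*-J(t)/(2\kappa)}\,e^{\theta r}\|F\| .
\end{equation}
On polynomials of degree at most $d$, the norm of $X$ is at most $c_X\sqrt{d+1}$, with $c_X$ independent of $d$. So the $q$-th term of the series for $e^{\tau_*X_{(j)}}F$ has norm at most $(c_X\tau_*)^q\sqrt{(r+q)!}\,\|F\|/q!$, which is summable. This term equals $\tau_*^qX^qF/q!$ once $j\geq r+q$. Hence $e^{\tau_*X_{(j)}}F\to e^{\tau_*X}F$ in $L^2$, and (\ref{eq:flow2}) holds for $X$. Writing $f(X)F=f(X)e^{-\tau_*X}\cdot e^{\tau_*X}F$ gives (\ref{eq:flow}).
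\end{proof}

The choice $F=I$, $r=0$, $f=\1_{[2t,\infty)}$ gives
\begin{equation}\label{eq:first}
\mE\tr\1(X\geq2t)=\|\1(X\geq2t)\|^2\leq e^{-J(t)/\kappa},
\end{equation}
which is the first of the two bounds in (\ref{eq:abs}).

\subsubsection{Determining the prefactor}

For $t$ near $1$, (\ref{eq:first}) does not reflect that only a small fraction of the spectrum lies near the edge. To capture this, we replace $Z_1$ by the stable solution of the matrix Dyson equation. Its construction is standard, and we include it for completeness. Write $\|B\|_2^2=\tr(B^*B)$.

\begin{lemma}\label{lem:dyson}
There is $M\in\cB$, $M\succ0$, such that $M^{-1}+\eta(M)=2I$ and the map $\tilde\eta=\eta_{M^{1/2}}$ satisfies $\|\tilde\eta(B)\|_2\leq\|B\|_2$ for all Hermitian $B\in\cB$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $Z_1+\eta(Z_1^{-1})\preceq(2-\delta)I$. Set $M_0=0$ and $M_{j+1}=(2I-\eta(M_j))^{-1}$. By induction, $M_j\preceq M_{j+1}\preceq(Z_1+\delta I)^{-1}$. The limit $M$ solves the equation and satisfies $\frac12I\preceq M\prec Z_1^{-1}$.

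Put $Z=M^{-1}$ and $U=Z_1^{-1}-M\succ0$. Then
\[
\eta(U)\preceq Z-Z_1\preceq ZUZ,
\]
where the second inequality holds because $ZUZ-(Z-Z_1)=(Z-Z_1)Z_1^{-1}(Z-Z_1)$. Thus $\tilde\eta(V)\preceq V$ for $V=Z^{1/2}UZ^{1/2}\succ0$. Since $\tilde\eta$ is positive, its powers are bounded, so its spectral radius is at most one. It is symmetric for the trace inner product, so its norm is at most one as well.
\end{proof}

\begin{lemma}\label{lem:local}
Let $r\geq1$ be an integer with $\kappa r^3\leq1$. Suppose that $v$ and $Xv$ are square integrable, and put $a=\|P_{2r}v\|$ and $b=\|P_{2r}(2I-X)v\|$. Then
\begin{equation}\label{eq:local}
|\la I,v\ra|\leq12\,r^{-3/2}(a+r^2b).
\end{equation}
\end{lemma}

\begin{proof}
Replacing $v$ by $P_{2r+1}v$ changes neither side, so we may assume that $v$ is a polynomial. With $M$ and $\tilde\eta$ from Lemma \ref{lem:dyson}, set
\[
L=M^{1/2}X^+M^{1/2},\qquad T=1-L,\qquad D=\tilde\eta(I),\qquad E=D-L^*L .
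\]
The equation for $M$ gives $I+D=2M$. Consequently $I\preceq2M$, $D\preceq2M$, $\|M\|_2\leq1$, and
\begin{equation}\label{eq:square}
T^*T=M^{1/2}(2I-X)M^{1/2}-E .
\end{equation}
The operator $E$ preserves levels. By (\ref{eq:reg}) for $M^{1/2}XM^{1/2}$, we have $\pm E\preceq\kappa(d+1)D$ at level $d$. Hence
\begin{equation}\label{eq:E}
\pm E\preceq4r^{-2}M\qquad\mbox{at all levels } d<2r .
\end{equation}

Let $\omega$ be the constant function $M^{1/2}$. For $j\leq r$, repeated use of (\ref{eq:reg}), followed by Lemma \ref{lem:dyson}, gives
\[
\|M^{1/2}L^j\omega\|^2\leq\prod_{i<j}(1+\kappa i)\cdot\tr\left(M\tilde\eta^j(M)\right)\leq e^{\kappa r^2/2}\leq2 .
\]
Define
\[
\phi=\sum_{j=0}^{r-1}\Big(1-\frac jr\Big)L^j\omega,\qquad\xi=\frac1r\sum_{j=1}^rL^j\omega .
\]
Then $\omega=T\phi+\xi$. Different levels are orthogonal, so $\|M^{1/2}\phi\|^2\leq2r$ and $\|\xi\|^2\leq4/r$. Put $u=M^{-1/2}v$. Since $L^*\omega=0$, we have $\la I,v\ra=\la\omega,u\ra=\la\omega,Tu\ra$. By (\ref{eq:square}),
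\begin{equation}\label{eq:three}
\la I,v\ra=\la M^{1/2}\phi,(2I-X)v\ra-\la\phi,Eu\ra+\la\xi,Tu\ra .
\end{equation}
The modulus of the first term is at most $\sqrt{2r}\,b$. By (\ref{eq:E}), that of the second is at most $4\sqrt2\,r^{-3/2}a$.

For the third term, let $\chi$ multiply level $d$ by $\chi_d=\min\{1,(2-d/r)_+\}$. As $\xi$ has degree at most $r$, we have $\la\xi,Tu\ra=\la\xi,T\chi u\ra$. Expanding by levels gives
\[
\la\chi v,(2I-X)\chi v\ra=\re\la\chi^2v,(2I-X)v\ra+\sum_{d<2r}(\chi_d-\chi_{d+1})^2w_d(v)\leq ab+2r^{-2}a^2,
\]
where we applied (\ref{eq:form}) to $P_{2r}v$ and used $\sqrt{1+2\kappa r}\leq2$. By (\ref{eq:square}) and (\ref{eq:E}),
\[
\|T\chi u\|^2\leq ab+6r^{-2}a^2\leq(3a/r+rb)^2 .
\]
So the modulus of the third term in (\ref{eq:three}) is at most $6r^{-3/2}a+2r^{1/2}b$. Adding the three bounds gives (\ref{eq:local}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:abs}]
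Write $t=\cosh\theta$, so that $J(t)=\sinh2\theta-2\theta\geq\frac43\theta^3$. If $\theta>1$, then (\ref{eq:first}) suffices. Otherwise set
\[
\theta_0=\max\{\theta,\kappa^{1/3}\}\leq1,\qquad t_0=\cosh\theta_0,\qquad\tau_0=\kappa^{-1}\sinh\theta_0,\qquad r=\lfloor1/\theta_0\rfloor .
\]
Then $\kappa r^3\leq1$ and $\frac12\leq r\theta_0\leq1$. Either $t_0=t$ or $\theta_0^3=\kappa$, and in both cases $2\tau_0(t_0-t)\leq2$. Therefore
\[
\sup_{x\geq2t}e^{-\tau_0(x-2t_0)}\leq e^2,\qquad\sup_{x\geq2t}(x-2)e^{-\tau_0(x-2t_0)}\leq e^2\left(2t-2+\tau_0^{-1}\right)\leq3e^2\theta_0^2 .
\]
Let $v=\1(X\geq2t)$. It is a projection that commutes with $X$, so
\[
\la F,v\ra=\la vF,v\ra,\qquad\la F,(2I-X)v\ra=\la(2I-X)vF,v\ra .
\]
Apply Lemma \ref{lem:flow} at $t_0$ to all $F$ of degree at most $2r$. Since $J(t_0)\geq J(t)$, the quantities of Lemma \ref{lem:local} satisfy
\[
a\leq e^4e^{-J(t)/(2\kappa)}\|v\|,\qquad r^2b\leq3e^4e^{-J(t)/(2\kappa)}\|v\| .
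\]
Now $\la I,v\ra=\|v\|^2=\mE\tr\1(X\geq2t)$, so (\ref{eq:local}) gives
\[
\mE\tr\1(X\geq2t)\leq Cr^{-3}e^{-J(t)/\kappa}\leq C\theta_0^3\,e^{-J(t)/\kappa}\leq C(\kappa+J(t))\,e^{-J(t)/\kappa}.
\]
Together with (\ref{eq:first}), this proves Theorems \ref{thm:abs} and \ref{thm:main}.
\end{proof}

\subsection{Consequences and sharpness}
\label{sec:sharp}

Sharpness is witnessed by the \emph{diagonal example}: $l=k$, $A_0=0$, and $A_i=e_ie_i^T$. There $H=W_1\oplus\dots\oplus W_k$, $\sigma=1$, and $\rho(t)=2t$. By (\ref{eq:ldp}), the exponent in (\ref{eq:main}) cannot be improved for any $t>1$.

\begin{corollary}\label{cor:tw}
Assume the setup of Theorem \ref{thm:main}. For all $x\geq0$,
\begin{equation}\label{eq:tw}
\mP\left(\lmax(H)>\rho+\sigma xn^{-2/3}\right)\leq Ck\,(1+x^{3/2})\,e^{-\frac{2\beta}3x^{3/2}},
\end{equation}
and
\begin{equation}\label{eq:mean}
\mE\left(\lmax(H)-\rho\right)_+\leq C\sigma\Big(\frac{\log(ek)}n\Big)^{2/3}.
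\end{equation}
If $n$ exceeds a universal constant and $\log(ek)\leq n$, the diagonal example satisfies the reverse of (\ref{eq:mean}) with another positive universal constant.
\end{corollary}

\begin{proof}
We may assume $\sigma>0$. For $z>0$, Cauchy--Schwarz gives $t^2/(z+(t-1)\sigma)\leq1/z+(t-1)/\sigma$. Substituting $Z+(t-1)\sigma I$ in (\ref{eq:rho}) therefore shows that $\rho(t)\leq\rho+2\sigma(t-1)$. Comparing derivatives gives $J(t)\geq\frac43(2t-2)^{3/2}$. For $2t-2=xn^{-2/3}$ we thus have $n_\beta J(t)\geq\frac{2\beta}3x^{3/2}$. As $(1+y)e^{-y}$ decreases on $[0,\infty)$, (\ref{eq:tw}) follows from (\ref{eq:main}). Integrating the minimum of $1$ and the right side of (\ref{eq:tw}) gives (\ref{eq:mean}).

For the converse we use the lower bound of Ledoux and Rider \cite{LR10}. There is a universal $C_0\geq1$ such that, for $n\geq2$ and $0<\eps\leq1$, a GOE or GUE matrix with off-diagonal variance one has an eigenvalue at least $2\sqrt n(1+\eps)$ with probability at least $C_0^{-1}e^{-C_0n\eps^{3/2}}$. Take $\eps=(\log(ek)/(C_0n))^{2/3}$. For large $n$ we have $\eps\geq2/n$, and so $\mP(\lmax(W_1)\geq2+\eps)\geq1/(eC_0k)$. By independence, at least one of the $k$ blocks reaches $2+\eps$ with probability at least $1-e^{-1/(eC_0)}$.
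\end{proof}

\begin{corollary}\label{cor:exp}
Let $\Theta_\beta(n,k)$ be the supremum of $\mE\|H\|/\|H_{free}\|$ over all $l$ and all Hermitian $A_1,\dots,A_l\in\mC^{k\times k}$, not all zero, with $A_0=0$. If $k=k(n)$ and $\frac1n\log k\to\gamma\in(0,\infty)$, then
\[
\lim_{n\to\infty}\Theta_\beta(n,k)=t_\gamma,\qquad\mbox{where } t_\gamma>1\mbox{ solves }\ \frac\beta2J(t_\gamma)=\gamma .
\]
\end{corollary}

\begin{proof}
For $A_0=0$, both $H$ and $-H$ have $\rho(t)=t\|H_{free}\|$. For $t>t_\gamma$, Theorem \ref{thm:main} gives
\[
\Theta_\beta(n,k)\leq t+2kn\int_t^\infty e^{-n_\beta J(u)}\,du\leq t+\frac{4k\,e^{-n_\beta J(t)}}{J'(t)},
\]
by convexity of $J$. The last term tends to zero. For $1<t<t_\gamma$, (\ref{eq:ldp}) gives $k\,\mP(\lmax(W_1)>2t)\to\infty$. The diagonal example then has $\|H\|>2t=t\|H_{free}\|$ with probability tending to one.
\end{proof}

\section{Asymmetric scenario}
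\label{sec:asym}

Let $A_0,\dots,A_l\in\mC^{k_1\times k_2}$ and
\begin{equation}\label{eq:Hasym}
H=A_0\otimes I+\sum_{i=1}^lA_i\otimes G_i,
\end{equation}
where $A_0=0$ unless $m=n$. We leave the $G_i$ unnormalized to keep the symmetry between $m$ and $n$. Call a pair $(Z_X,Z_Y)$ admissible if
\begin{equation}\label{eq:Zblock}
Z=\begin{bmatrix}Z_Y&-A_0\\-A_0^*&Z_X\end{bmatrix}\succ0 .
\end{equation}
For $a,b>0$ and an admissible pair, put
\[
Q_X=Z_X+a\sum_{i=1}^lA_i^*\left(Z_Y-A_0Z_X^{-1}A_0^*\right)^{-1}A_i,\qquad
Q_Y=Z_Y+b\sum_{i=1}^lA_i\left(Z_X-A_0^*Z_Y^{-1}A_0\right)^{-1}A_i^*,
\]
and define
\begin{equation}\label{eq:rhobar}
\bar\rho(a,b)=\frac12\inf_{(Z_X,Z_Y)\ \mathrm{admissible}}\left(\lmax(Q_X)+\lmax(Q_Y)\right).
\end{equation}
Up to normalization, $\bar\rho(m,n)$ is the asymmetric Lehner formula that \cite{Stojnic26b} obtains as an asymptotic lower bound on $\mE\smax(H)$.

For $c>0$, the substitution $(Z_X,Z_Y)\to(cZ_X,Z_Y/c)$ preserves admissibility and replaces $(Q_X,Q_Y)$ by $(cQ_X,Q_Y/c)$. We can thus make both top eigenvalues equal to their geometric mean. It follows that
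\begin{equation}\label{eq:balance}
\lambda>\bar\rho(a,b)\quad\Longrightarrow\quad Q_X\preceq\lambda I\ \mbox{ and }\ Q_Y\preceq\lambda I\ \mbox{ for some admissible pair.}
\end{equation}

\subsection{Non-centered scenario}

\begin{theorem}\label{thm:noncent}
Let $m=n$ and let $H$ be as in (\ref{eq:Hasym}), with arbitrary coefficients. For $t\geq1$ and $a=t^2(n+1)$,
\[
\mP\left(\smax(H)>\bar\rho(a,a)\right)\leq C(k_1+k_2)\,(1+nJ(t))\,e^{-(n+1)J(t)/2}.
\]
\end{theorem}

\begin{proof}
Let $S_i=\left[\begin{smallmatrix}0&A_i\\0&0\end{smallmatrix}\right]$, a square matrix of size $k_1+k_2$. The Hermitian dilation of $H$, whose top eigenvalue is $\smax(H)$, equals $B_0+X$ with
\[
B_0=(S_0+S_0^*)\otimes I,\qquad X=\sum_{i=1}^l\left(S_i\otimes G_i+S_i^*\otimes G_i^T\right).
\]
Apply (\ref{eq:rowb}) to $f_i=B^{1/2}S_iF$ and $h_i=B^{1/2}S_i^*F$. This shows that $X$ is $\frac2{n+1}$-regular for
\[
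\eta(B)=(n+1)\sum_{i=1}^l\left(S_i^*BS_i+S_iBS_i^*\right)
\]
on $\cB=\mC^{(k_1+k_2)\times(k_1+k_2)}\otimes I$. For $Z$ as in (\ref{eq:Zblock}), block inversion gives $S_0+S_0^*+Z+t^2\eta(Z^{-1})=\diag(Q_Y,Q_X)$ with $b=a$. So $\rho(t)\leq\bar\rho(a,a)$ by (\ref{eq:balance}), and Theorem \ref{thm:abs} applies.
\end{proof}

\subsection{Centered scenario ($A_0=0$)}

For rectangular blocks, the natural way to move the edge is to add the same amount $h$ to both dimensions. For $\nu\geq1$ and $h\geq0$, put
\begin{equation}\label{eq:I}
I_\nu(h)=\frac\nu2J\Big(\sqrt{1+h/\nu}\Big)=\int_0^h\arccosh\sqrt{\frac{\nu+h}{\nu+x}}\;dx .
\end{equation}
The two expressions agree because both vanish at $h=0$ and have derivative $\sqrt{h/(\nu+h)}$. In particular, $0\leq I_\nu'\leq1$.

\begin{theorem}\label{thm:rect}
Let $H$ be as in (\ref{eq:Hasym}), with $A_0=0$ and arbitrary $m,n,A_1,\dots,A_l$. For every $h\geq0$,
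\begin{equation}\label{eq:rect}
\mP\left(\smax(H)>\bar\rho(m+h,n+h)\right)\leq30\min(k_1,k_2)\,(m+n+h)^2\,e^{-I_m(h)-I_n(h)}.
\end{equation}
\end{theorem}

\begin{proof}
For $h\leq1$ the right side exceeds one, so let $h>1$. By passing to $H^*$, it suffices to prove the bound with $k_2$ in place of the minimum. Fix $\lambda>\bar\rho(m+h,n+h)$ and a pair as in (\ref{eq:balance}). Suppressing identity factors, put
\[
X=\begin{bmatrix}0&H\\H^*&0\end{bmatrix},\qquad Z=\diag(Z_Y,Z_X),\qquad Z'=\diag(Q_Y,Q_X)-Z,\qquad\Sigma=\diag(-I,I).
\]
Then $Z'\succeq0$ and $Z+Z'\preceq\lambda I$.

Call $F$ \emph{alternating} if $F(-g)=\Sigma F(g)$. Equivalently, the even levels of $F$ lie in the lower block of rows and the odd levels lie in the upper block. Set $\nu_d=m$ for even $d$ and $\nu_d=n$ for odd $d$. For alternating $F$, the two bounds in (\ref{eq:rowa}) give
\[
\|Z^{-1/2}X^+F_d\|^2\leq\frac{\nu_d+d}{\nu_d+h}\la F_d,Z'F_d\ra .
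\]
Hence $w_d=\re\la X^+F_d,F_{d+1}\ra$ satisfies
\begin{equation}\label{eq:wrect}
|w_d|\leq\sqrt{\frac{\nu_d+d}{\nu_d+h}}\;\|Z'^{1/2}F_d\|\,\|Z^{1/2}F_{d+1}\| .
\end{equation}

Let $r=\lceil h-1\rceil\leq h$ and $q=1-\frac1{2(m+n+h)}$. Define
\[
\theta_d=\arccosh\sqrt{\frac{\nu_d+h-1}{\nu_d+d}}\quad(0\leq d<r),\qquad\omega_d=\exp\Big(-\sum_{j<d}\theta_j\Big)\quad(0\leq d\leq r).
\]
Let $\Gamma$ multiply level $d$ by $\omega_d^2$ for $d\leq r$, and by zero for $d>r$. For $d<r$ we have
\[
\omega_d^2+\omega_{d+1}^2=2\omega_d\omega_{d+1}\cosh\theta_d,\qquad\cosh\theta_d\sqrt{\frac{\nu_d+d}{\nu_d+h}}=\sqrt{1-\frac1{\nu_d+h}}\leq q .
\]
Also, (\ref{eq:wrect}) gives $|w_r|\leq\frac\lambda2\|F\|^2$. For every bounded alternating $F$, it follows that
\begin{align}
\re\la\Gamma F,XF\ra&=\sum_{d<r}(\omega_d^2+\omega_{d+1}^2)\,w_d+\omega_r^2w_r\nonumber\\
&\leq q\sum_{d<r}\left(\omega_d^2\la F_d,Z'F_d\ra+\omega_{d+1}^2\la F_{d+1},ZF_{d+1}\ra\right)+\frac\lambda2\omega_r^2\|F\|^2\nonumber\\
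&\leq q\lambda\la F,\Gamma F\ra+\frac\lambda2\omega_r^2\|F\|^2 .\label{eq:agmon}
\end{align}

Now put $\Omega=\diag(0,I)$, $v=\1(X\geq\lambda)\Omega$, and $F(\tau)=e^{-\tau(X-q\lambda I)}v$ for $\tau\geq0$. Each $F(\tau)$ is bounded. It is alternating because $X(-g)=\Sigma X(g)\Sigma$ and $\Sigma\Omega=\Omega$. Moreover, $\|F(\tau)\|\leq e^{-\tau(1-q)\lambda}\|v\|$. By (\ref{eq:agmon}),
\[
-\frac d{d\tau}\la F(\tau),\Gamma F(\tau)\ra\leq\lambda\,\omega_r^2\,e^{-2\tau(1-q)\lambda}\|v\|^2 .
\]
Integrating over $[0,\infty)$ gives $\|P_0v\|^2\leq\la v,\Gamma v\ra\leq(m+n+h)\,\omega_r^2\|v\|^2$. Since $\|v\|^2=\la\Omega,v\ra\leq\|\Omega\|\|P_0v\|$, we obtain
\[
\|v\|^2\leq(m+n+h)\,\omega_r^2\,\|\Omega\|^2 .
\]
Each singular value of $H$ that is at least $\lambda$ contributes $\frac12$ to $\Tr(v^*v)$, and $\Tr\Omega=k_2n$. Therefore
\begin{equation}\label{eq:rect2}
\mP(\smax(H)\geq\lambda)\leq2k_2n\,(m+n+h)\,\omega_r^2 .
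\end{equation}

It remains to estimate $\omega_r$. The integrand in (\ref{eq:I}) decreases in $x$. Comparing sums with integrals, and using $\arccosh y\leq\log(2y)$, we find
\[
2\sum_{d<r,\ d\ \mathrm{even}}\theta_d\geq I_m(h-1),\qquad
2\sum_{d<r,\ d\ \mathrm{odd}}\theta_d\geq I_n(h-1)-\log\Big(2\sqrt{1+h/n}\Big).
\]
As $I_\nu(h-1)\geq I_\nu(h)-1$, this gives $\omega_r^2\leq2e^2\sqrt{1+h/n}\;e^{-I_m(h)-I_n(h)}$. Insert this in (\ref{eq:rect2}), use $4e^2\leq30$, and let $\lambda$ decrease to $\bar\rho(m+h,n+h)$.
\end{proof}

\begin{corollary}\label{cor:wish}
Let $k_1=k_2=l=1$, $A_0=0$, and $A_1=1$. If $m/n\to\alpha\in(0,\infty)$ and $h/n\to u\in(0,\infty)$, then the probability in (\ref{eq:rect}) equals $e^{-I_m(h)-I_n(h)+o(n)}$. Thus the exponent in (\ref{eq:rect}) is the Wishart rate and cannot be improved.
\end{corollary}

\begin{proof}
Here $H=G_1$ and $\bar\rho(a,b)=\sqrt a+\sqrt b$. The upper bound is Theorem \ref{thm:rect}. For the lower bound we use the scalar case of the comparison in \cite{Stojnic26b}.

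Let $V_m$ and $V_n$ be independent GOE matrices of sizes $m$ and $n$, with off-diagonal variance one. On pairs of unit vectors, the processes $y^TG_1x$ and $\frac12(y^TV_my+x^TV_nx)$ have covariances $q_xq_y$ and $\frac12(q_x^2+q_y^2)$, where $q_x=x^Tx'$ and $q_y=y^Ty'$. The variances are equal and the first covariance is at most the second. Slepian's inequality \cite{Slepian62} gives
\[
\mP\left(\smax(G_1)>\sqrt{m+h}+\sqrt{n+h}\right)\geq\mP\left(\lmax(V_m)>2\sqrt{m+h}\right)\mP\left(\lmax(V_n)>2\sqrt{n+h}\right).
\]
By (\ref{eq:ldp}) and the continuity of $J$, the right side is $e^{-I_m(h)-I_n(h)+o(n)}$.
\end{proof}

The interlaced decoupling of \cite{Stojnic26b} thus has a counterpart in the large deviation regime. In the proof of Theorem \ref{thm:rect}, the even levels produce the rate of an $m\times m$ GOE matrix and the odd levels produce that of an $n\times n$ one.

\begin{remark}
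The deformed centered scenario of \cite{Stojnic26b} is covered as well. Let $A_D\in\mC^{k_2\times k_2}$ be Hermitian and let $\mu>\lmax(A_D)$. Then $\lmax(A_D\otimes I+H^*H)>\mu$ if and only if the centered sum with coefficients $A_i(\mu I-A_D)^{-1/2}$ has a singular value larger than one. So the right side of (\ref{eq:rect}) bounds the probability of this event whenever these new coefficients satisfy $\bar\rho(m+h,n+h)\leq1$.
\end{remark}

\section{Polynomial scenario}
\label{sec:poly}

Let $Q=\sum_{|w|\leq q}Q_w\otimes x_w$ be a noncommutative polynomial of degree at most $q\geq1$ in $l$ self-adjoint variables. Here $w$ ranges over words and $Q_w\in\mC^{k\times k}$. We write $Q(W)$ and $Q(\s)$ for its values at $(W_i)$ and $(\s_i)$. We realize $\s_i=\ell_i+\ell_i^*$, where $\ell_i$ are the creation operators on the full Fock space over $\mC^l$.

\begin{theorem}\label{thm:poly}
There is $c>0$, depending only on $q$ and $l$, with the following property. Let $\beta\in\{1,2\}$, let $n$ and $k$ be arbitrary, and let $Q$ be self-adjoint with $\|Q(\s)\|=1$. For $0<\eps\leq1$,
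\begin{equation}\label{eq:poly}
\mP\left(\|Q(W)\|\geq1+\eps\right)\leq13\,kn\,e^{-cn\eps^{3/2}}.
\end{equation}
If $(b_1,b_2)\subseteq[-1,1]$ has length $\Delta\geq2\eps$ and does not meet the spectrum of $Q(\s)$, then
\begin{equation}\label{eq:gap}
\mP\left(Q(W)\mbox{ has an eigenvalue in }[b_1+\eps,b_2-\eps]\right)\leq13\,kn\,e^{-cn\eps^{3/2}\Delta^{1/2}}.
\end{equation}
\end{theorem}

By Hermitian dilation, (\ref{eq:poly}) also holds without self-adjointness, with $2k$ in place of $k$. So for fixed $q,l$ and $\log k=o(n)$, the relative excess of the norm is $O((\log(kn)/n)^{2/3})$ with probability tending to one. The power $3/2$ is optimal already for $Q=x_1/2$, by the lower bound of \cite{LR10} quoted above.

\begin{proof}
\emph{Step 1: a nearby free family.} Let $\cF_d$ be level $d$ of the $\mC^n$-valued functions of $g$. Fix an integer $0\leq r\leq n_\beta/2$. For $d<r$, consider
\[
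R_d:\mC^l\otimes\cF_d\to\cF_{d+1},\qquad R_d(e_i\otimes f)=W_i^+f .
\]
By (\ref{eq:rowc}), $\|R_d^*R_d-1\|\leq r/n_\beta\leq\frac12$. So $V_d=R_d(R_d^*R_d)^{-1/2}$ is an isometry with $\|R_d-V_d\|\leq r/n_\beta$.

Put $\hat\cF_d=\cF_d$ for $d\leq r$. For $d\geq r$, put $\hat\cF_{d+1}=\mC^l\otimes\hat\cF_d$ and let $R_d=V_d$ be the identity map of this space. On $\hat\cF=\bigoplus_d\hat\cF_d$ define
\[
a_if=R_d(e_i\otimes f),\qquad v_if=V_d(e_i\otimes f),\qquad f\in\hat\cF_d .
\]
Then $v_i^*v_j=\delta_{ij}$. Let $\mathcal E$ be the orthogonal complement of the ranges of all $v_i$. The spaces $v_w\mathcal E$, indexed by words $w$, are mutually orthogonal. By induction on $d$, their sum contains every $\hat\cF_d$. Hence $(v_i)$ is unitarily equivalent to $(\ell_i\otimes1_{\mathcal E})$, and $Q(v+v^*)$ has the same spectrum as $Q(\s)$.

The operators $\hat W_i=a_i+a_i^*$ satisfy
\begin{equation}\label{eq:near}
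\|\hat W_i-(v_i+v_i^*)\|\leq2r/n_\beta\leq1 .
\end{equation}
They agree with multiplication by $W_i$ on polynomials of degree less than $r$. So any word of length at most $r$ in the $\hat W_i$ acts on constant vectors as the same word in the $W_i$.

\emph{Step 2: perturbing the polynomial.} The monomials $\s_w$, $|w|\leq q$, are linearly independent, as one sees by applying them to the vacuum. Choose bounded linear functionals $\varphi_w$ dual to them. Then $Q_w=(\mathrm{id}\otimes\varphi_w)(Q(\s))$, so $\|Q_w\|\leq\|\varphi_w\|$ for every $k$. By (\ref{eq:near}) and a telescoping sum, there is $K=K(q,l)\geq1$ with
\[
\|Q(\hat W)-Q(v+v^*)\|\leq Kr/n_\beta .
\]
Take $r=\lfloor n_\beta\eps/(2K)\rfloor$. The spectrum of $Q(\hat W)$ then lies within $\eps/2$ of that of $Q(\s)$.

\emph{Step 3: Chebyshev polynomials.} For (\ref{eq:poly}) and (\ref{eq:gap}), respectively, choose
\[
\pi(x)=\frac x{1+\eps/2},\quad\delta=\frac\eps3,\qquad\mbox{and}\qquad
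\pi(x)=1-\frac29\Big(x-b_1-\frac\eps2\Big)\Big(x-b_2+\frac\eps2\Big),\quad\delta=\frac{\eps\Delta}{36}.
\]
In both cases $\delta\leq\frac13$ and $|\pi|\leq1$ on the spectrum of $Q(\hat W)$. Also, $|\pi|\geq1+\delta$ on the set from which eigenvalues are to be excluded.

Let $T_j$ be the Chebyshev polynomial of the first kind of degree $j=\lfloor r/(2q)\rfloor\geq n_\beta\eps/(4Kq)-1$. Then $T_j(\pi(Q))$ has degree at most $r$. Summing over an orthonormal basis of constant vectors $e\in\mC^k\otimes\mC^n$, Step 1 gives
\[
\mE\Tr T_j(\pi(Q(W)))^2=\sum_e\|T_j(\pi(Q(\hat W)))\,e\|^2\leq kn .
\]
For $|y|\geq1+\delta$, we have $|T_j(y)|\geq\frac12(1+\sqrt{2\delta})^j\geq\frac12e^{j\sqrt\delta}$. By Markov's inequality, the probability in question is at most
\[
4kn\,e^{-2j\sqrt\delta}\leq13\,kn\exp\Big(-\frac{n_\beta\,\eps\sqrt\delta}{2Kq}\Big).\qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conc}

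We complemented the lower bounds of \cite{Stojnic26b} by upper bounds that hold for arbitrary coefficients and all finite dimensions. In the symmetric scenario, the worst-case exponent is that of one GOE or GUE matrix, and the coefficient dimension enters only as a factor $k$. In the centered asymmetric scenario, the worst-case exponent is that of one Wishart matrix. The same estimate on the Wiener chaos gives the exponent $n\eps^{3/2}$ for polynomials with coefficients of any dimension.

We have not treated deviations below the edge, and we do not claim that the polynomial prefactors in our tail bounds are optimal. The results suggest an exact comparison, which we leave open: if $A_0=0$ and $\|H_{free}\|\leq2$, is $\mE\tr H^{2j}\leq\mE\tr W_1^{2j}$ for all $j$ and $n$?

\end{document}
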